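# A Short Proof of Structure Recovery in Bayesian Multiscale Smoothing of Gaussian Noised Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ghosal (2014) denoise images with a multiscale prior whose ties come from a modified Chinese restaurant process. Their main theorem describes the posterior for a fixed image as the known noise level $\sigma$ tends to zero. The posterior is consistent, structures with a false tie have exponentially small probability, and structures with $d$ superfluous parameters have probability $O_p(\sigma^d)$. For any fixed positive smoothing parameters, we derive all three assertions from one elementary inequality and one change of variable. No tests, likelihood expansions or conjugate formulas are used. For smoothing parameters chosen by maximum marginal likelihood, the argument gives the first two assertions for every image. It gives the third when the true image has some contrast at every level, a condition that cannot be omitted. We also give a short proof that their variance estimator is consistent for bounded, almost everywhere continuous images.

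**Keywords:** Chinese restaurant process, posterior consistency, model selection, small noise limit

## 1 Introduction

A noisy image is an array $\boldsymbol X$ obtained by adding random errors to an unknown array of intensities $\boldsymbol\mu$. Its regions and edges are described by which neighboring intensities are equal, so a smoothing method should recover these equalities along with the intensities. Kolaczyk (1999) studied multiscale priors for Poisson data, and White and Ghosal (2011) introduced a Chinese restaurant process (CRP) prior to produce exact ties. Li and Ghosal (2014) developed the Gaussian version. Their main result, Theorem 2, states that the posterior finds both the image and its ties as the noise vanishes. The purpose of this paper is to give a simpler proof of that theorem.

Li and Ghosal (2014) obtain it by referring to the Poisson proof of White and Ghosal (2011). By their account, on which we rely, that proof applies to regular finite-dimensional families. The standard tools in that generality are the consistency theorem of Schwartz (1965) and expansions of the marginal likelihood as in Schwarz (1978); Chib and Kuffner (2016) give a review. The shortest alternative we know is the conjugate calculation familiar from $g$-priors (George and Foster, 2000; Fernández et al., 2001; Liang et al., 2008). Here it would require factorizing the likelihood over scales, evaluating the Gaussian marginal likelihoods, and analyzing their quadratic forms for correct and for incorrect ties. Consistency would then require the posterior within each structure as well.

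We bypass all of these steps by removing the data from the integrals before estimating them. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ bounds every posterior probability by one random factor, the same for all events, times a ratio of deterministic prior integrals. Rescaling these integrals gives the whole theorem. The only analytic tool is dominated convergence.

The ingredients have precedents. Bounding the denominator of Bayes' formula by prior mass near the truth goes back to Schwartz (1965). Ghosal et al. (2008) compare models through such masses, and our rescaling is the usual one from Laplace's method. The contribution is to reduce all three assertions to a single bound. Our supplement on estimated smoothing parameters borrows an observation of Petrone et al. (2014).

Section 2 describes the model and states the results, keeping the numbering of Li and Ghosal (2014) for Theorems 1 and 2. Section 3 treats 3-dimensional (3D) images. The proofs are in the Appendix, beginning with that of Theorem 2.

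## 2 Bayesian multiscale model for 2D images

Let $n=2^L$ with $L\ge1$, and let the $n\times n$ image $\boldsymbol X$ have independent pixels $X_{(j,k)}\sim N(\mu_{(j,k)},\sigma^2)$. We write $\|\cdot\|$ for the Euclidean norm and $\boldsymbol\mu^0$ for the true image.

At level $l=0,\dots,L$ the image is divided into $4^l$ equal square blocks. A block at level $l-1$ and its four children at level $l$ form a *group* of level $l$. The *split vector* $\boldsymbol\xi_z\in\mathbb R^4$ of a group $z$ lists the totals of $\boldsymbol\mu$ over the children, each minus a quarter of the total over the parent. Its entries sum to zero.

The prior concerns only the split vectors, which do not depend on the average intensity. That average separates from the rest of the likelihood and is estimated by the sample average $\bar X$. Under the corresponding flat prior its posterior is $N(\bar X,\sigma^2/n^2)$, which is consistent as $\sigma\to0$. In statements about the posterior we therefore subtract from $\boldsymbol X$, $\boldsymbol\mu$ and $\boldsymbol\mu^0$ their averages. Working down from level $0$ shows that $\boldsymbol\mu\mapsto(\boldsymbol\xi_z)_z$ is a linear bijection from centered images onto collections of zero-sum vectors.

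### 2.1 Prior distributions

A *configuration* $\mathcal C$ is a partition of the four children into cells that are connected through shared sides. This excludes the three partitions with purely diagonal ties. The modified CRP with parameter $M\in(0,\infty)$ gives positive probability to each of the other twelve.

The groups are independent under the prior. A group of level $l$ draws $\mathcal C_z$ from the modified CRP with parameter $M_l$. It then draws $\boldsymbol\xi_z$ from the centered spherical normal law, with variance $\tau_l^2$, on the space of zero-sum vectors that are constant on the cells of $\mathcal C_z$.

A *structure*, or model, is a collection $\mathcal M=(\mathcal C_z)_z$. The centered images obeying its ties form a linear space $V_{\mathcal M}$ of dimension $d_{\mathcal M}=\sum_z(|\mathcal C_z|-1)$, where $|\mathcal C|$ is the number of cells. The prior $\Pi$ is thus a probability measure on pairs $(\mathcal M,\boldsymbol\mu)$ of the form

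$$
\Pi(\mathcal M,d\boldsymbol\mu)=p_{\mathcal M}(\boldsymbol\mu)\,d\boldsymbol\mu\ \text{ on }V_{\mathcal M},\qquad p_{\mathcal M}\text{ bounded, continuous and positive}.\tag{1}
$$

Here $d\boldsymbol\mu$ is Lebesgue measure on $V_{\mathcal M}$, understood as unit mass if $V_{\mathcal M}=\{\boldsymbol0\}$. The proof of Theorem 2 uses nothing else about the prior.

### 2.2 Posterior distributions

For a measurable set $B$ of pairs $(\mathcal M,\boldsymbol\mu)$, Bayes' formula reads

$$
\Pi(B\mid\boldsymbol X)=\frac{\int_B e^{-\|\boldsymbol X-\boldsymbol\mu\|^2/(2\sigma^2)}\,d\Pi}{\int e^{-\|\boldsymbol X-\boldsymbol\mu\|^2/(2\sigma^2)}\,d\Pi}.\tag{2}
$$

We also use $\mathcal M$ to denote the event that the structure equals $\mathcal M$. Up to a factor that does not involve the prior, the denominator of (2) is the marginal likelihood.

### 2.3 Estimation of parameters

In computations, Li and Ghosal (2014) choose $(M_l,\tau_l)$ by maximizing the marginal likelihood. When $\sigma^2$ is unknown, they estimate it by the average $\widehat\sigma^2$ of the sample variances within the $n^2/4$ groups of level $L$. Their Theorem 1 concerns this estimator when $\sigma$ is fixed and the resolution grows. It is independent of the main theorem and holds under a weaker hypothesis.

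**Theorem 1.** *Let the true intensities be $g(j/n,k/n)$, where $g$ is bounded on $[0,1]^2$ and continuous at almost every point. Then, as $n\to\infty$, $\mathrm E(\widehat\sigma^2)\to\sigma^2$ and $\widehat\sigma^2\to\sigma^2$ in probability.*

Li and Ghosal take $g$ bounded and Lipschitz on the interiors of finitely many convex pieces covering the square. The boundary of a convex set has area zero, so this case is included. (Their statement places convexity on the interiors, whereas their proof uses convexity of the pieces. We follow the proof, since arbitrary pieces with empty interiors would admit every bounded $g$.)

### 2.4 Asymptotic properties

Now fix $L$ and $\boldsymbol\mu^0$, and let the known value $\sigma$ tend to zero. As in Li and Ghosal (2014), $\boldsymbol X$ may be viewed as the mean of a growing number of independent exposures. We need only two consequences:

$$
\boldsymbol X\to\boldsymbol\mu^0\ \text{ almost surely},\qquad \boldsymbol Z:=(\boldsymbol X-\boldsymbol\mu^0)/\sigma=O_p(1).\tag{3}
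$$

These also hold if $\boldsymbol X=\boldsymbol\mu^0+\sigma\boldsymbol Z$ with the same noise array $\boldsymbol Z$ for all $\sigma$.

In each group, join two children if they share a side and their true split values agree. The connected components define the *true structure* $\mathcal M_0$, whose dimension we denote by $d_0$. A structure is *compatible* if each of its partitions refines the corresponding partition of $\mathcal M_0$, and *incompatible* otherwise. A connected cell carries equal true values exactly when it lies in one component. Hence

$$
\mathcal M\text{ is compatible}\iff\boldsymbol\mu^0\in V_{\mathcal M}.\tag{4}
$$

The *redundancy* of a compatible structure is $d=d_{\mathcal M}-d_0$. It is at least $1$ if $\mathcal M\ne\mathcal M_0$, because a proper refinement has more cells.

**Theorem 2.** *Fix any smoothing parameters $M_l,\tau_l\in(0,\infty)$ and any true image $\boldsymbol\mu^0$. As $\sigma\to0$:*

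*(a) for every $\delta>0$, $\Pi(\|\boldsymbol\mu-\boldsymbol\mu^0\|\ge\delta\mid\boldsymbol X)\to0$ almost surely;*

*(b) if $\mathcal M$ is incompatible, there is a constant $c>0$ such that, almost surely, $\Pi(\mathcal M\mid\boldsymbol X)\le e^{-c/\sigma^2}$ for all sufficiently small $\sigma$;*

*(c) if $\mathcal M\ne\mathcal M_0$ is compatible with redundancy $d$, then $\Pi(\mathcal M\mid\boldsymbol X)=O_p(\sigma^d)$.*

There are finitely many structures, so it follows that $\Pi(\mathcal M_0\mid\boldsymbol X)\to1$ in probability.

The justification in Li and Ghosal (2014) rests on a nonsingular prior and does not discuss estimation of the smoothing parameters. Our proof extends to that case with little change. We allow estimates $\widehat M_l\in[0,\infty]$ and $\widehat\tau_l\in[0,\infty)$, with the prior at boundary values defined as the limiting one.

**Theorem 3.** *Suppose that the marginal likelihood at the estimates $(\widehat M_l,\widehat\tau_l)_l$ is always at least its value at some fixed choice of parameters in $(0,\infty)$. Then (a) and (b) hold for the posterior with these estimates substituted. If every level contains a group whose true split vector is nonzero, then (c) holds as well.*

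The first hypothesis is met by any global maximizer, with or without the constraint that the parameters decrease in $l$. An example at the end of the Appendix shows that (c) can fail for estimated parameters if the condition on the levels is removed.

## 3 Extension to 3D images

In a 3D image each group has eight children, and the cells of a configuration are connected through shared faces. The split vectors again parametrize centered images linearly, and every configuration has positive prior probability. Thus (1)–(4) remain valid. The proofs of Theorems 2 and 3 do not involve the number of children, so both theorems hold for 3D images.

## Appendix

### Proof of Theorem 2

For $s>0$ define the deterministic quantity

$$
Q_s(B)=\int_B e^{-\|\boldsymbol\mu-\boldsymbol\mu^0\|^2/s^2}\,d\Pi .
$$

Two applications of $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ give

$$
\frac{\|\boldsymbol\mu-\boldsymbol\mu^0\|^2}{4\sigma^2}-\frac{\|\boldsymbol Z\|^2}{2}\ \le\ \frac{\|\boldsymbol X-\boldsymbol\mu\|^2}{2\sigma^2}\ \le\ \frac{\|\boldsymbol\mu-\boldsymbol\mu^0\|^2}{\sigma^2}+\|\boldsymbol Z\|^2 .
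$$

Use the left inequality in the numerator of (2). Use the right one in the denominator, and restrict that integral to $\mathcal M_0$. For every event $B$ we obtain

$$
\Pi(B\mid\boldsymbol X)\le e^{3\|\boldsymbol Z\|^2/2}\,\frac{Q_{2\sigma}(B)}{Q_\sigma(\mathcal M_0)}.\tag{5}
$$

If $\mathcal M$ is compatible, (4) allows the substitution $\boldsymbol\mu=\boldsymbol\mu^0+s\boldsymbol u$ with $\boldsymbol u\in V_{\mathcal M}$. By (1) and dominated convergence, as $s\to0$,

$$
\frac{Q_s(\mathcal M)}{s^{d_{\mathcal M}}}=\int_{V_{\mathcal M}}e^{-\|\boldsymbol u\|^2}p_{\mathcal M}(\boldsymbol\mu^0+s\boldsymbol u)\,d\boldsymbol u\ \longrightarrow\ p_{\mathcal M}(\boldsymbol\mu^0)\int_{V_{\mathcal M}}e^{-\|\boldsymbol u\|^2}d\boldsymbol u\in(0,\infty).\tag{6}
$$

*Part (c).* For $B=\mathcal M$, the ratio in (5) is $O(\sigma^{d_{\mathcal M}-d_0})$ by (6), and the factor in front is $O_p(1)$ by (3).

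*Parts (a) and (b).* If $\|\boldsymbol\mu-\boldsymbol\mu^0\|\ge\delta>0$ on $B$, then $Q_{2\sigma}(B)\le e^{-\delta^2/(4\sigma^2)}$. By (5), (3) and (6), almost surely,

$$
\sigma^2\log\Pi(B\mid\boldsymbol X)\le\frac32\|\boldsymbol X-\boldsymbol\mu^0\|^2-\frac{\delta^2}{4}-\sigma^2\log Q_\sigma(\mathcal M_0)\ \longrightarrow\ -\frac{\delta^2}{4}.
$$

Hence $\Pi(B\mid\boldsymbol X)\le e^{-\delta^2/(5\sigma^2)}$ for all sufficiently small $\sigma$. Taking $B=\{\|\boldsymbol\mu-\boldsymbol\mu^0\|\ge\delta\}$ gives (a). Taking $B=\mathcal M$ and $\delta=\operatorname{dist}(\boldsymbol\mu^0,V_{\mathcal M})$, which is positive by (4), gives (b). □

**Remark.** The exponent in (c) cannot be improved. Exchanging the roles of the two inequalities that led to (5) gives

$$
\Pi(\mathcal M\mid\boldsymbol X)\ge e^{-3\|\boldsymbol Z\|^2/2}\,\frac{Q_\sigma(\mathcal M)}{\sum_{\mathcal M'}Q_{2\sigma}(\mathcal M')}.
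$$

The sum is $O(\sigma^{d_0})$ by the estimates above, so $\sigma^d/\Pi(\mathcal M\mid\boldsymbol X)=O_p(1)$ for compatible $\mathcal M$.

### Proof of Theorem 1

We separate signal from noise, as is customary for difference-based variance estimators (Rice, 1984). Write the uncentered image as $\boldsymbol X=\boldsymbol\mu^0+\sigma\boldsymbol Z$. Let $P$ be the orthogonal projection that subtracts from each pixel the average of its $2\times2$ block. It has rank $r=3n^2/4$, and $\widehat\sigma^2=\|P\boldsymbol X\|^2/r$. With $b_n=\|P\boldsymbol\mu^0\|^2/r$, expanding the square and applying the triangle inequality give, respectively,

$$
\mathrm E(\widehat\sigma^2)=\sigma^2+b_n,\qquad\left|\widehat\sigma-\sigma\frac{\|P\boldsymbol Z\|}{\sqrt r}\right|\le\sqrt{b_n}.
$$

Since $\|P\boldsymbol Z\|^2\sim\chi^2_r$, we have $\|P\boldsymbol Z\|^2/r\to1$ in probability. It remains to show that $b_n\to0$.

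Tile $(0,1]^2$ by half-open squares of side $2/n$, each containing the four grid points of one block. On each square let $h_n$ equal the sample variance of $g$ at those four points, so that $b_n=\int h_n$. The functions $h_n$ are uniformly bounded and tend to zero at every continuity point of $g$. Dominated convergence gives $b_n\to0$. □

### Proof of Theorem 3

Let $\Pi$ be the prior at the fixed parameters in the hypothesis, and mark quantities at the estimated parameters with a hat. As in Petrone et al. (2014, Proposition 2.2 of the arXiv version), the denominator of (2) for $\widehat\Pi$ is at least the one for $\Pi$. The derivation of (5) therefore gives

$$
\widehat\Pi(B\mid\boldsymbol X)\le e^{3\|\boldsymbol Z\|^2/2}\,\frac{\widehat Q_{2\sigma}(B)}{Q_\sigma(\mathcal M_0)}.\tag{7}
$$

The bound on the numerator used for (a) and (b) holds for every probability measure, so those parts follow as before.

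For (c), let $\boldsymbol\xi^{(l)}$ collect the split vectors of level $l$. By hypothesis and continuity, there are $\delta,\eta>0$ such that $\|\boldsymbol\xi^{(l)}\|\ge\eta$ for all $l$ on $U=\{\|\boldsymbol\mu-\boldsymbol\mu^0\|<\delta\}$. If some $\widehat\tau_l$ is zero, then $\widehat\Pi(U)=0$. Otherwise, let $q_l$ be the contribution of level $l$ to $d_{\mathcal M}$. On $U\cap V_{\mathcal M}$,

$$
\widehat p_{\mathcal M}(\boldsymbol\mu)\le C_{\mathcal M}\prod_{l=1}^L\ \sup_{\tau>0}\ \tau^{-q_l}e^{-\eta^2/(2\tau^2)}=:K<\infty,
$$

where $C_{\mathcal M}$ is the constant Jacobian of the map from $V_{\mathcal M}$ to its split vectors. In either case, splitting the integral over $U$ and its complement yields

$$
\widehat Q_{2\sigma}(\mathcal M)\le K(2\sigma)^{d_{\mathcal M}}\int_{V_{\mathcal M}}e^{-\|\boldsymbol u\|^2}d\boldsymbol u+e^{-\delta^2/(4\sigma^2)}=O(\sigma^{d_{\mathcal M}}).
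$$

Now (7), (6) and (3) give (c). □

**Example.** Empirical Bayes procedures are known to behave irregularly at a null parameter (Liang et al., 2008; Petrone et al., 2014), and this happens here too. Take a constant $2\times2$ image and maximize the marginal likelihood over all $(M,\tau)$. After centering, $\boldsymbol X=\sigma\boldsymbol Z$, where $\boldsymbol Z$ is standard normal on a 3-dimensional space. Let $\phi_v$ be the centered spherical normal density with variance $v$ on that space.

At $M=1$ the configuration without ties has prior probability $1/24$. Evaluating at $(M,\tau)=(1,\sigma)$ shows that the maximized marginal likelihood is at least $\phi_{2\sigma^2}(\boldsymbol X)/24$. Hence

$$
\widehat\Pi(\mathcal M_0\mid\boldsymbol X)\le\frac{24\,\phi_{\sigma^2}(\boldsymbol X)}{\phi_{2\sigma^2}(\boldsymbol X)}=24\cdot2^{3/2}\,e^{-\|\boldsymbol Z\|^2/4}.
$$

The right side is below $1/2$ with a positive probability that does not depend on $\sigma$. The other eleven structures are all compatible, so (c) fails for at least one of them.
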